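\documentclass{amsart}

\usepackage[margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[An elementary proof of the oversmoothing rates of GNNs]{An elementary proof of the oversmoothing rates of graph neural networks}
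\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a deep graph neural network (GNN), the features of different vertices may become almost equal, an effect called oversmoothing. For linear networks with i.i.d.\ weights, Chen, Lin, Chen, Polyanskiy and Rigollet used the multiplicative ergodic theorem to find the rate of this effect, with and without residual connections. We prove both of their main theorems by a short argument that uses only basic linear algebra and probability. The key observation is that, along any sequence of matrices, almost every vector grows like the operator norm up to a polynomial factor. The argument also strengthens both theorems. The non-residual rate holds for every weight sequence whose products do not vanish, and the lower bound on the residual rate is an equality even when the aggregation matrix is not diagonalizable.
\end{abstract}

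\maketitle

\tableofcontents

\section{Introduction}

A message-passing graph neural network (GNN) attaches a feature $x_i\in\bR^d$ to each of the $n$ vertices of a graph. Each layer averages the features over neighborhoods and transforms them by a weight matrix. After many layers the features can be so close to one another that they no longer distinguish the vertices. This is known as \emph{oversmoothing} \cite{LHW,OS}, and residual connections are a common remedy.

We collect the features at depth $t$ in the matrix $x(t)=(x_1(t),\dots,x_n(t))\in\bR^{d\times n}$. When the activation function is the identity, the network without residual connections is
\begin{equation}\label{eq:nrs}\tag{\textsf{nrs}}
    x(t+1)=W^{(t)}x(t)P^\top,
\end{equation}
and the network with residual connections is
\begin{equation}\label{eq:rs}\tag{\textsf{rs}}
    x(t+1)=x(t)+\alpha W^{(t)}x(t)P^\top.
\end{equation}
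Here $P\in\bR^{n\times n}$ is the aggregation matrix, $W^{(t)}\in\bR^{d\times d}$ is the weight matrix of layer $t$, and $\alpha>0$ is a step size. Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLCPR} studied the exponential rate of oversmoothing of these two networks under i.i.d.\ weights. They found the rate of \eqref{eq:nrs} exactly. For \eqref{eq:rs} they proved that the rate exists and gave a lower bound, with equality for diagonalizable $P$. The purpose of this paper is to give a simpler proof of these two theorems.

\medskip

\paragraph{\textbf{Related work}}
Exponential upper bounds for non-residual networks appear in \cite{OS,CW}. Roth and Liebig \cite{RL} write a layer as a Kronecker product to explain why the dominant subspace does not depend on the weights, and Roth \cite{Roth} reduces the case of a single repeated weight matrix to power iteration. We use the same Kronecker form.

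The only earlier proof we know of the two theorems in full generality is the one in \cite{CLCPR}. It quotes Oseledets' multiplicative ergodic theorem \cite{Ose}, expands the features in a complex Jordan basis of $P$, and follows the coefficients through the Oseledets filtration. It then compares several norms and passes from complex to real inputs. Among later works, Borkar \cite{Bor} studies residual connections through the Furstenberg--Kifer theorem, which requires invertible layers. Zhu et al.\ \cite{Zhu} analyze oversmoothing one eigenvalue at a time, near an equilibrium and for a diagonalizable coupling.

\medskip

\paragraph{\textbf{Our contribution}}
Our proof has three steps.
\begin{itemize}
    \item \emph{From features to operator norms.} For any sequence of matrices $L_t$ and almost every $v$, the Borel--Cantelli lemma gives $\|L_tv\|\geq t^{-2}\|L_t\|$ for all large $t$. This takes the place of the Oseledets filtration.
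    \item \emph{Centering.} The deviations of the features from their mean obey the original recursion, with $P$ replaced by a matrix whose spectrum is $\spec(P)\setminus\{1\}$. Oversmoothing is therefore measured by a ratio of two operator norms. For \eqref{eq:nrs} the weights cancel from this ratio, so they need not be random.
    \item \emph{From operator norms to eigenvalues.} For \eqref{eq:rs} we triangularize the aggregation matrix and scale away its off-diagonal part. This gives the exact rate for every $P$, with no case distinction.
\end{itemize}
The only fact about random matrix products that we need is the Furstenberg--Kesten theorem \cite{FK} that their norms have a growth rate. That theorem already enters the definition of the constants in the statements. We include a short proof of it, so that no part of the work is left to a quoted ergodic theorem.

The individual devices are classical, and what we contribute is their use for this problem. The estimate in the first step is the one behind random starting vectors in the power method \cite{Dix}. The centering step is standard in the theory of consensus \cite{JLM} and is applied to GNNs in \cite{WAWJ}. The conclusion of the third step is a case of the known principle that a block triangular random product grows like its fastest diagonal block \cite{FKi,Hen,GMO}; we prove it with the diagonal scaling familiar from \cite[Lemma 5.6.10]{HJ}. Our proof of the Furstenberg--Kesten theorem specializes to independent matrices the argument of Karlsson and Margulis \cite{KM,Kar}, which goes back to F.~Riesz.

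\medskip

\paragraph{\textbf{Organization}}
Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Main Results}\label{sec:main}

Throughout, $n\geq2$ and $\one=(1,\dots,1)^\top\in\bR^n$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. We set $\log0=-\infty$ and $\log^+=\max\{\log,0\}$. ``Almost every'' refers to Lebesgue measure.

\subsection{Asymptotic oversmoothing rate}

We work in the setting of \cite{CLCPR}.

\begin{definition}[Vertex similarity measure]
For nonzero $x=(x_1,\dots,x_n)\in\bR^{d\times n}$ with mean $\bar x=\frac1n\sum_ix_i$, let
\[
    \mu(x)=\frac{\sum_{i=1}^n\|x_i-\bar x\|^2}{\sum_{i=1}^n\|x_i\|^2}.
\]
\end{definition}

\begin{assumption}[Aggregation coefficients]\label{asp:P}
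The matrix $P$ has nonnegative entries, $P\one=\one$, and some power of $P$ has only positive entries.
\end{assumption}

\begin{remark}\label{rmk:PF}
Under Assumption~\ref{asp:P}, the Perron--Frobenius theorem says that $1$ is an algebraically simple eigenvalue of $P$ and that the rest of $\spec(P)$ lies in the open unit disc.
\end{remark}

\begin{assumption}[Weight matrices]\label{asp:W}
The matrices $W^{(0)},W^{(1)},\dots$ are i.i.d.\ with law $\bP_W$ on $\bR^{d\times d}$, and $\bE\log^+\|W^{(0)}\|<\infty$.
\end{assumption}

The weights may be singular. The following proposition defines the constants that appear in the theorems.

\begin{proposition}\label{prop:R}
Under Assumption~\ref{asp:W} there are constants $R(\bP_W)\in[0,\infty)$ and, for each $\beta\in\bC$, $R(\beta,\bP_W)\in[0,\infty)$ such that, almost surely,
\begin{align*}
    \big\|W^{(t-1)}\cdots W^{(0)}\big\|^{1/t}&\to R(\bP_W),\\
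    \big\|(I+\beta W^{(t-1)})\cdots(I+\beta W^{(0)})\big\|^{1/t}&\to R(\beta,\bP_W).
\end{align*}
\end{proposition}

\begin{theorem}[Non-residual GNNs]\label{thm:nrs}
Let Assumption~\ref{asp:P} hold, and let $W^{(0)},W^{(1)},\dots$ be any sequence in $\bR^{d\times d}$ such that $W^{(t-1)}\cdots W^{(0)}\neq0$ for all $t\geq1$. Then for almost every $x(0)\in\bR^{d\times n}$, the solution of \eqref{eq:nrs} satisfies
\begin{equation}\label{eq:rate-nrs}
    \lim_{t\to\infty}\mu(x(t))^{1/2t}=\max_{\lambda\in\spec(P)\setminus\{1\}}|\lambda|<1.
\end{equation}
In particular, this conclusion holds with probability one if the weights satisfy Assumption~\ref{asp:W} and $R(\bP_W)>0$.
\end{theorem}

The last sentence is \cite[Theorem 2.4]{CLCPR}. The condition on the weights cannot be weakened: if a product vanishes, then $x(t)=0$ and $\mu(x(t))$ is undefined.

\begin{theorem}[Residual GNNs]\label{thm:rs}
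Let Assumptions~\ref{asp:P} and~\ref{asp:W} hold, and suppose that $\max_{\lambda\in\spec(P)}R(\alpha\lambda,\bP_W)>0$. Then with probability one, for almost every $x(0)\in\bR^{d\times n}$, the solution of \eqref{eq:rs} satisfies
\begin{equation}\label{eq:rate-rs}
    \lim_{t\to\infty}\mu(x(t))^{1/2t}
    =\frac{\max\limits_{\lambda\in\spec(P)\setminus\{1\}}R(\alpha\lambda,\bP_W)}{\max\limits_{\lambda\in\spec(P)}R(\alpha\lambda,\bP_W)}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2.5]{CLCPR}, which asserts ``$\geq$'' in \eqref{eq:rate-rs} in general and equality when $P$ is diagonalizable over $\bC$. Non-diagonalizable aggregation matrices occur already on the triangle. For instance,
\[
    P=\frac14\begin{pmatrix}0&2&2\\2&0&2\\1&3&0\end{pmatrix}
\]
satisfies Assumption~\ref{asp:P} and has eigenvalues $1,-\frac12,-\frac12$, while $P+\frac12I$ has rank two.

\subsection{Weight matrices}

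If $W^{(t)}=W$ is constant, Gelfand's formula $\|M^t\|^{1/t}\to\rho(M)$ gives $R(\beta,\bP_W)=\rho(I+\beta W)$. Theorem~\ref{thm:rs} then becomes \cite[Theorem 2.6]{CLCPR}, which is proved there by a separate computation with Jordan blocks. The lower bounds for Gaussian weights and for simultaneously diagonalizable weights in \cite[Theorems 2.8 and 2.11]{CLCPR} are evaluations of the right-hand side of \eqref{eq:rate-rs}. By Theorem~\ref{thm:rs}, they are the exact rates whether or not $P$ is diagonalizable.

\section{Proofs}\label{sec:proofs}

No result of \cite{CLCPR} is used in this section.

\subsection{Preliminary on growth of matrices}

We write $a_t\approx b_t$ if $a_t=c_tb_t$ for all large $t$, where $c_t>0$ and $c_t^{1/t}\to1$.

\begin{lemma}\label{lem:generic}
Let $L_1,L_2,\dots$ be any sequence in $\bR^{N\times N}$. Then $\|L_tv\|\approx\|L_t\|$ for almost every $v\in\bR^N$.
\end{lemma}

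\begin{proof}
Let $u_t$ be a unit right singular vector of $L_t$ for its largest singular value. Then
\[
    |\langle u_t,v\rangle|\,\|L_t\|\leq\|L_tv\|\leq\|v\|\,\|L_t\|.
\]
If $v$ is a standard Gaussian vector, then $\langle u_t,v\rangle$ is standard normal, so the event $|\langle u_t,v\rangle|<t^{-2}$ has probability at most $t^{-2}$. By the Borel--Cantelli lemma, almost surely $|\langle u_t,v\rangle|\geq t^{-2}$ for all large $t$. Finally, Gaussian measure and Lebesgue measure have the same null sets.
\end{proof}

The next lemma is the classical theorem of \cite{FK}. A reader who knows it can skip the proof.

\begin{lemma}[Furstenberg--Kesten]\label{lem:FK}
Let $A_0,A_1,\dots$ be i.i.d.\ complex square matrices with $\bE\log^+\|A_0\|<\infty$. Then almost surely
\[
    \lim_{t\to\infty}\frac1t\log\|A_{t-1}\cdots A_0\|
    =\gamma:=\inf_{k\geq1}\frac1k\,\bE\log\|A_{k-1}\cdots A_0\|\in[-\infty,\infty).
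\]
\end{lemma}

\begin{proof}
Put $\xi_s=\log^+\|A_s\|$ and $X_{s,t}=\log\|A_{t-1}\cdots A_s\|$, with $X_{t,t}=0$. Then $X_{s,t}\leq X_{s,r}+X_{r,t}$ for $s\leq r\leq t$.

\emph{Upper bound.} For fixed $0\leq r<k$ we have
\[
    X_{0,r+qk}\leq X_{0,r}+\sum_{j=0}^{q-1}X_{r+jk,\,r+(j+1)k}.
\]
The summands are i.i.d.\ with integrable positive part. The strong law of large numbers, applied for each $r$, gives $\limsup_tX_{0,t}/t\leq\bE X_{0,k}/k$ almost surely. Now take the infimum over $k$.

\emph{Lower bound.} It suffices to show that $\gamma>0$ implies $\liminf_tX_{0,t}/t\geq0$ almost surely, since this can be applied to the matrices $e^{-c}A_s$ for every rational $c<\gamma$. Let $E_{s,t}$ be the event that $X_{s,r}>0$ for all $r$ with $s<r\leq t$, and let $\ind$ denote the indicator of an event. We claim that
\begin{equation}\label{eq:riesz}
    X_{s,t}\leq\sum_{j=s}^{t-1}\xi_j\,\ind(E_{j,t}),\qquad 0\leq s\leq t.
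\end{equation}
This follows by downward induction on $s$, starting from $s=t$. On $E_{s,t}$, use $X_{s,t}\leq\xi_s+X_{s+1,t}$. Off $E_{s,t}$, some $r\in(s,t]$ has $X_{s,r}\leq0$, so $X_{s,t}\leq X_{r,t}$; this suffices because the summands are nonnegative.

Take expectations in \eqref{eq:riesz} with $s=0$. The events $E_{0,k}$ decrease to $E=\{X_{0,r}>0\text{ for all }r\geq1\}$, so stationarity and dominated convergence give
\[
    0<\gamma\leq\frac1t\sum_{k=1}^t\bE\big[\xi_0\,\ind(E_{0,k})\big]\longrightarrow\bE\big[\xi_0\,\ind(E)\big].
\]
Hence $\bP(E)>0$. The events $H_s=\{\liminf_tX_{s,t}/t\geq0\}$ all have the same probability, and they increase with $s$ because $X_{s,t}\leq\xi_s+X_{s+1,t}$. Their union is therefore a tail event of probability $\bP(H_0)\geq\bP(E)>0$. Kolmogorov's zero--one law gives $\bP(H_0)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
Apply Lemma~\ref{lem:FK} to $W^{(t)}$ and to $I+\beta W^{(t)}$, and exponentiate. The second sequence satisfies the moment condition because
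\begin{equation}\label{eq:log}
    \log(1+ab)\leq\log(1+a)+\log^+b\qquad\text{for }a,b\geq0.\qedhere
\end{equation}
\end{proof}

\subsection{Preliminary on centered features}\label{sec:center}

Let $Q\in\bR^{(n-1)\times n}$ be a matrix whose rows form an orthonormal basis of $\one^\perp$, and put $B=QPQ^\top$. In the orthonormal basis consisting of $\one/\sqrt n$ and these rows, $P$ takes the form $\left(\begin{smallmatrix}1&*\\0&B\end{smallmatrix}\right)$. By Remark~\ref{rmk:PF},
\begin{equation}\label{eq:specB}
    \spec(B)=\spec(P)\setminus\{1\}.
\end{equation}
Let $x(t)$ solve \eqref{eq:nrs} or \eqref{eq:rs}, and put $y(t)=x(t)Q^\top$. The identity $Q^\top Q=I-\frac1n\one\one^\top$ gives
\begin{equation}\label{eq:ratio}
    \mu(x(t))^{1/2}=\frac{\|y(t)\|_F}{\|x(t)\|_F}.
\end{equation}
Since $QP\one=0$, the same identity gives $BQ=QP$. Thus \emph{$y(t)$ solves the same recursion as $x(t)$, with $B$ in place of $P$}. The linear map $x(0)\mapsto y(0)$ is onto, so a property that holds for almost every $y(0)$ holds for almost every $x(0)$.

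Let $\vect(z)$ be the vector obtained by stacking the columns of $z$, so that $\|\vect(z)\|=\|z\|_F$. We use the standard rules for Kronecker products:
\begin{gather*}
    \vect(WzM^\top)=(M\otimes W)\vect(z),\\
    (M\otimes W)(M'\otimes W')=MM'\otimes WW',\qquad\|M\otimes W\|=\|M\|\,\|W\|.
\end{gather*}

\subsection{Proof of Theorem~\ref{thm:nrs}}

Put $G_t=W^{(t-1)}\cdots W^{(0)}$. Then
\[
    \vect x(t)=(P^t\otimes G_t)\vect x(0),\qquad\vect y(t)=(B^t\otimes G_t)\vect y(0).
\]
Since $G_t\neq0$ and $P^t\neq0$, Lemma~\ref{lem:generic} and \eqref{eq:ratio} show that for almost every $x(0)$,
\[
    \mu(x(t))^{1/2}\approx\frac{\|B^t\|\,\|G_t\|}{\|P^t\|\,\|G_t\|}=\frac{\|B^t\|}{\|P^t\|}.
\]
By Gelfand's formula, the $t$-th root of the right-hand side tends to $\rho(B)/\rho(P)=\rho(B)$. In view of \eqref{eq:specB} and Remark~\ref{rmk:PF}, this is \eqref{eq:rate-nrs}. For the last assertion, note that if one $G_t$ vanishes then so do all later ones, which has probability zero when $R(\bP_W)>0$. \qed

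\subsection{Proof of Theorem~\ref{thm:rs}}

For a complex square matrix $M$ of any size, put
\[
    \Phi_t(M)=(I+\alpha M\otimes W^{(t-1)})\cdots(I+\alpha M\otimes W^{(0)}).
\]
By \eqref{eq:log}, Lemma~\ref{lem:FK} applies to this product. Hence, for each $M$, almost surely
\begin{equation}\label{eq:gamma}
    \lim_{t\to\infty}\frac1t\log\|\Phi_t(M)\|=\gamma(M):=\inf_{k\geq1}\frac1k\,\bE\log\|\Phi_k(M)\|.
\end{equation}
For a scalar $\lambda$, viewed as a $1\times1$ matrix, $e^{\gamma(\lambda)}=R(\alpha\lambda,\bP_W)$.

\begin{lemma}\label{lem:spec}
For every $M\in\bC^{m\times m}$ we have $\gamma(M)=\max_{\lambda\in\spec(M)}\gamma(\lambda)$.
\end{lemma}

\begin{proof}
Conjugating $M$ by $S$ conjugates every $\Phi_t(M)$ by the fixed matrix $S\otimes I$, which does not change the limit in \eqref{eq:gamma}. So we may assume that $M$ is upper triangular, with diagonal part $D=\diag(\lambda_1,\dots,\lambda_m)$. Then $\Phi_t(M)$ is block upper triangular, $\Phi_t(D)$ is block diagonal, and both have diagonal blocks $\Phi_t(\lambda_i)$. Therefore $\|\Phi_t(M)\|\geq\max_i\|\Phi_t(\lambda_i)\|=\|\Phi_t(D)\|$, and
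\[
    \gamma(M)\geq\max_i\gamma(\lambda_i)=\gamma(D).
\]

For $0<\varepsilon\leq1$, let $M_\varepsilon$ have entries $\varepsilon^{j-i}M_{ij}$. It is conjugate to $M$ by $\diag(\varepsilon,\dots,\varepsilon^m)$, and it tends to $D$ as $\varepsilon\to0$. So for each $k$,
\[
    k\gamma(M)=\limsup_{\varepsilon\to0}k\gamma(M_\varepsilon)
    \leq\limsup_{\varepsilon\to0}\bE\log\|\Phi_k(M_\varepsilon)\|
    \leq\bE\log\|\Phi_k(D)\|.
\]
The last step is Fatou's lemma. It applies because, by \eqref{eq:log}, the integrands are bounded above by the integrable variable $k\log(1+\alpha\|M\|_F)+\sum_{s<k}\log^+\|W^{(s)}\|$. Dividing by $k$ and taking the infimum gives $\gamma(M)\leq\gamma(D)$.
\end{proof}

Now fix a realization of the weights for which \eqref{eq:gamma} holds for both $M=P$ and $M=B$. Such realizations have probability one. By Section~\ref{sec:center},
\[
    \vect x(t)=\Phi_t(P)\vect x(0),\qquad\vect y(t)=\Phi_t(B)\vect y(0),
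\]
and these matrices are real. Lemmas~\ref{lem:generic} and~\ref{lem:spec} show that for almost every $x(0)$,
\[
    \|x(t)\|_F^{1/t}\to\max_{\lambda\in\spec(P)}R(\alpha\lambda,\bP_W),\qquad
    \|y(t)\|_F^{1/t}\to\max_{\lambda\in\spec(B)}R(\alpha\lambda,\bP_W).
\]
The first limit is positive by hypothesis. Dividing the second limit by the first and using \eqref{eq:specB} and \eqref{eq:ratio}, we obtain \eqref{eq:rate-rs}. \qed

\section{Conclusion}\label{sec:conclusion}

For almost every input, the oversmoothing rate of a linear GNN is the rate of a ratio of two operator norms. This yields both main theorems of \cite{CLCPR} without the multiplicative ergodic theorem or the Jordan form. It also removes the randomness assumption from the first theorem and the diagonalizability assumption from the equality in the second.

Our argument shows that the exceptional inputs form a null set, which is what the theorems of \cite{CLCPR} assert. The proof given there also places these inputs in a union of two proper subspaces, which Lemma~\ref{lem:generic} does not do. Like that proof, ours relies on linearity, and it makes no claim about nonlinear activations or about aggregation that depends on the features.

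\end{document}
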